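# Natural Oligopoly Without Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Arnosti and Weinberg showed that economies of scale make Bitcoin mining an oligopoly. If miners with linear costs split a prize in proportion to $q_i^\alpha$, where $q_i$ is miner $i$'s investment and $\alpha>1$, then at most $\frac{\alpha}{\alpha-1}$ of them invest in a pure equilibrium. Pure equilibria need not exist, however, and miners need not find them when they do.

We show that oligopoly follows from a much weaker assumption. Define the *effective number of miners* as the reciprocal of the expected sum of squared market shares. For any number of miners and any linear costs:

- In every mixed or correlated equilibrium, the effective number is at most $\frac{\alpha}{\alpha-1}$. For each $\alpha>1$, some instance has a correlated equilibrium attaining this bound.
- If miners merely have no regret, the effective number is at most $e\cdot\frac{\alpha}{\alpha-1}$ for every $\alpha>1$. No smaller constant can replace $e$.
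- For $1<\alpha\le 1+1/\sqrt2$, the no-regret bound improves to $\alpha^{\alpha/(\alpha-1)}/(\alpha-1)$, which is exact up to rounding down to an integer.

## 1 Introduction

A proof-of-work currency is only as decentralized as its miners. Arnosti and Weinberg [AW18] gave an economic reason to expect few of them. In their model, miner $i$ invests $q_i$, pays $c_iq_i$, and earns the market share $x_i=q_i^\alpha/\sum_jq_j^\alpha$. Their Theorem 2 says that if $i$ and $j$ both invest in a pure equilibrium, then

$$x_i\ \ge\ 1-\frac1\alpha\cdot\frac{c_i}{c_j}. \tag{1}$$

The case $i=j$ gives the oligopoly. Each participant holds a share of at least $1-1/\alpha$, so there is room for only $\frac{\alpha}{\alpha-1}$ of them.

This argument needs every miner to best respond exactly to a fixed profile. For $\alpha>2$ no such profile exists. For smaller $\alpha$, the argument says nothing about a market in which miners keep entering and leaving. We show that such turnover can increase the effective number of miners by a factor approaching $e$, and no more, as long as no miner would have done better with a constant investment.

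### 1.1 What is No-Regret Mining?

Suppose that miners choose investments anew in each period. A miner's *regret* is the amount by which the best constant investment, chosen in hindsight, would have raised her average profit. Low regret requires neither knowledge of rivals' costs nor convergence of play.

When nobody has regret, the empirical distribution of play is a *coarse correlated equilibrium*. This class contains all correlated, mixed and pure equilibria.

Counting participants is uninformative here, because arbitrarily many miners can take turns. We use the expected Herfindahl index $H=\mathbb E\sum_ix_i^2$, which is the chance that two random units of one period's reward go to the same miner. If $m$ miners always split the market evenly, then $1/H=m$. Since $\max_ix_i\ge\sum_ix_i^2$, each lower bound on $H$ also bounds the expected share of the largest miner.

### 1.2 Overview of Results

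Section 3 treats randomized equilibria. Theorem 1 extends the minimum share $1-1/\alpha$ to correlated equilibria, once shares are weighted by size. The cost comparison (1) turns out to fail in mixed equilibria. Theorem 2 gives a replacement, with constants that are optimal for $1<\alpha<2$.

Section 4 contains the main result, Theorem 3. For all $\alpha>1$, all $n$ and all costs,

$$H\ \ge\ \frac1e\Big(1-\frac1\alpha\Big)-O(\text{total regret}),$$

where the hidden constant is absolute. For $\alpha\le1+1/\sqrt2\approx1.707$ we prove a sharper bound and match it up to rounding. At $\alpha=1.05$, for instance, pure equilibria have at most 21 participants. No-regret play can sustain 55 equal miners at a time, but never an effective number of 56.

The usual first-order conditions are unavailable in this setting. Our substitute compares each miner with a randomized deviation that earns at least *her own* expected share. Her unit cost cancels from this comparison, which leaves a bound on how much hardware she can be using. Hölder's inequality then shows that a fragmented market needs more hardware than these bounds allow.

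## 2 Related Work

We draw on work about mining concentration and on the theory of contests.

### 2.1 Cryptocurrencies

The closest work is [AW18], whose model we use unchanged. Li, Wang and Cartlidge [LWC26] extend the minimum share to contests in which losers forfeit only part of their bids. They also prove sharp bounds on the Herfindahl index and on heterogeneity among participants. The concentration bounds in both papers concern pure equilibria.

### 2.2 Market Participation

The game is Tullock's contest [Tul80]. Its pure equilibria under increasing returns are analyzed in [PV92, CH05], and their complexity in [HYY+24]. That literature identifies a gap between the level of competition that deters an entrant and the level that drives out an incumbent. Examples 2 and 3 exploit this gap.

We use one result about mixed equilibria, and only for examples: *with two miners of equal cost and $\alpha>2$, there is a symmetric mixed equilibrium in which both earn zero* [BKV94, Ewe15]. It has no atom at zero, since a tiny investment would otherwise be profitable.

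Even-Dar, Mansour and Nadav [EMN09] study no-regret learning under concavity assumptions that fail when $\alpha>1$. Sandomirskiy and Wincelberg [SW26] study uniqueness of coarse correlated equilibria, including in contests. Correlated and coarse equilibria of auctions appear in [FLN16, Pav23, KST26]. The devices of correlating bids perfectly and of activating a few bidders at a time, which our examples use, already appear there. Randomized deviations are a standard tool for welfare bounds [ST13].

Theorem 1 adapts the first-order argument of [AW18]. Its link between profit and the Herfindahl index parallels a classical fact about Cournot competition [CW76]. Our main contribution is Theorem 3. We know of no earlier concentration bound for coarse correlated equilibria of this game with $\alpha>1$ and arbitrarily many miners.

## 3 Randomized Investments

There are $n\ge2$ miners with costs $c_i>0$, and $\alpha>1$. At a profile $q\in[0,\infty)^n$, miner $i$ has utility

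$$U_i(q)=x_i(q)-c_iq_i,\qquad x_i(q)=\frac{q_i^\alpha}{\sum_jq_j^\alpha},$$

with $x_i(0)=0$. An *outcome* is a random profile $q$ with finite means. We write $x_i=x_i(q)$ and

$$s_i=\mathbb E x_i,\qquad H_i=\mathbb Ex_i^2,\qquad H=\sum_iH_i,\qquad \beta=1-\frac1\alpha .$$

An outcome is a *correlated equilibrium* if no miner gains by replacing $q_i$ with a measurable function of $q_i$. It is a *mixed equilibrium* if, in addition, the $q_i$ are independent.

**Theorem 1.** *In every correlated equilibrium, $\mathbb E[x_i^2\mid q_i]\ge\beta\,\mathbb E[x_i\mid q_i]$ almost surely for each $i$. Moreover,*

$$H=\beta+\frac1\alpha\sum_i\mathbb EU_i(q)\ \ge\ \beta .$$

In a pure equilibrium, the first statement says that $x_i\ge\beta$ for every participant. The bound on $H$ is attained for every $\alpha$. For $\alpha>2$, take the zero-profit equilibrium quoted in Section 2.2. For $\alpha\le 2$, take the following one. All examples are verified in Appendix A.

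**Example 1.** Let $1<\alpha\le2$, $m=\lfloor1/\beta\rfloor$, $n=m+1$, and $c_i=1$ for all $i$. Draw $J\in\{m,m+1\}$ so that $\mathbb E[1/J]=\beta$. A uniformly random set of $J$ miners invest $1/\mathbb EJ$ each, and any remaining miner abstains. This is a correlated equilibrium with $H=\beta$.

To compare miners with different costs, fix a mixed equilibrium. For $z>0$, define

$$G_i(z)=\mathbb E\,x_i(z,q_{-i}),\qquad \sigma_i(z)=\frac{\mathbb E[x_i(z,q_{-i})^2]}{G_i(z)} .$$

Thus $\sigma_i(z)$ is the size-weighted share from investing $z$. It is the ordinary share when rivals do not randomize.

**Theorem 2.** *Suppose that miner $j$ invests with positive probability in a mixed equilibrium.*

1. *Every miner $i$ with $c_i<\alpha^{-1/\alpha}c_j$ invests with probability one.*
2. *Every miner $i$ who invests with positive probability has some $z>0$ in her support with $\sigma_i(z)\ge1-\alpha^{-\beta}c_i/c_j$.*

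For $1<\alpha<2$, the next example shows that neither constant can be improved. In particular, (1) does not survive mixing.

**Example 2.** For each $1<\alpha<2$, there are three-miner instances and mixed equilibria with the following properties. Miner 2 always invests. Miner 1 randomizes between zero and a single $z>0$ with $\sigma_1(z)=\beta$. The ratio $c_1/c_2$ is arbitrarily close to $\alpha^{-1/\alpha}$.

### 3.1 Proof of Theorem 1

Fix a Borel set $A\subseteq(0,\infty)$, and let miner $i$ multiply her investment by $\lambda$ whenever $q_i\in A$. The resulting share $x$ has derivative $\alpha x(1-x)/\lambda$, which is bounded near $\lambda=1$. We may therefore differentiate under the expectation. Optimality of $\lambda=1$ for every $A$ gives

$$c_iq_i=\alpha\,\mathbb E[x_i(1-x_i)\mid q_i].$$

This also holds when $q_i=0$. Consequently,

$$\mathbb E[U_i\mid q_i]=\alpha\,\mathbb E[x_i^2-\beta x_i\mid q_i].\tag{2}$$

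The left side is nonnegative because the miner can abstain. This proves the first claim.

If $\Pr(q=0)>0$, a miner would gain by investing a tiny amount whenever she is told to abstain. Hence $\sum_ix_i=1$ almost surely. Taking expectations in (2) and summing over $i$ proves the second claim. ∎

### 3.2 Proof of Theorem 2

Supports are bounded, since investing more than $1/c_i$ loses money. By continuity, every $z>0$ in miner $i$'s support is a best response. The first-order condition and the option to abstain give

$$c_iz=\alpha G_i(z)(1-\sigma_i(z)),\qquad \sigma_i(z)\ge\beta.\tag{3}$$

If $c_i\ge\alpha^{-1/\alpha}c_j$, then $1-\alpha^{-\beta}c_i/c_j\le\beta$, and (3) suffices. Assume from now on that $c_i<\alpha^{-1/\alpha}c_j$.

Let $v>0$ be the top of $j$'s support, and put $X=x_j(v,q_{-j})$ and $\sigma=\sigma_j(v)$. If $i$ invests $w=\alpha^{1/\alpha}v$, her share is at least

$$\frac{\alpha v^\alpha}{\alpha v^\alpha+v^\alpha+\sum_{l\ne j}q_l^\alpha}=\frac{\alpha X}{1+\alpha X}.$$

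By Cauchy–Schwarz and (3),

$$G_i(w)\ge\frac{\alpha(\mathbb EX)^2}{\mathbb E[X(1+\alpha X)]}=\frac{\alpha G_j(v)}{1+\alpha\sigma}=\frac{c_jv}{(1-\sigma)(1+\alpha\sigma)}\ge c_jv .$$

The last step uses $(1-\sigma)(1+\alpha\sigma)=1-\alpha\sigma(\sigma-\beta)\le1$. Thus $G_i(w)/w\ge\alpha^{-1/\alpha}c_j>c_i$. Miner $i$'s equilibrium profit $\pi_i$ is therefore positive, so she never abstains. This proves part 1.

By (3), part 2 follows once we find $z>0$ in her support with $G_i(z)/z\ge\alpha^{-1/\alpha}c_j$. If the support contains some $z\in(0,w]$, then

$$G_i(z)/z=c_i+\pi_i/z\ge c_i+\pi_i/w\ge G_i(w)/w,$$

and we are done. Otherwise its lowest point $z$ exceeds $w$, and hence $v$. Put $Y=z^\alpha+v^\alpha+\sum_{l\ne i,j}q_l^\alpha$. Then $G_i(z)\ge z^\alpha\mathbb E[1/Y]$ and $G_j(v)\le v^\alpha\mathbb E[1/Y]$. It follows that $G_i(z)/z\ge G_j(v)/v\ge c_j$. ∎

## 4 No-Regret Investments

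We now allow arbitrary outcomes. Miner $i$'s regret and the total regret are

$$\varepsilon_i=\max\Big\{0,\ \sup_{z\ge0}\mathbb EU_i(z,q_{-i})-\mathbb EU_i(q)\Big\},\qquad\varepsilon=\sum_i\varepsilon_i .$$

A coarse correlated equilibrium is an outcome with $\varepsilon=0$. Define

$$M(\alpha)=\frac{\alpha^{\alpha/(\alpha-1)}}{\alpha-1}=\alpha^{1/(\alpha-1)}\cdot\frac{\alpha}{\alpha-1}.$$

The factor $\alpha^{1/(\alpha-1)}$ decreases in $\alpha$. It tends to $e$ as $\alpha\to1$ and equals $2$ at $\alpha=2$.

**Theorem 3.** *For any number of miners, any costs and any outcome:*

1. *If $1<\alpha\le1+1/\sqrt2$, then $H\ge 1/M(\alpha)-32\,\varepsilon$.*
2. *For every $\alpha>1$, we have $H\ge\frac1e\left(1-\frac1\alpha\right)-10^4\,\varepsilon$.*

We have not optimized the coefficients of $\varepsilon$. Applying the theorem to a uniformly random period gives a statement about finite histories.

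**Corollary 1.** *Suppose that over $\tau$ periods, each miner earns in total at most $\rho\ge0$ less than her best constant investment would have earned. Then the time averages of the Herfindahl index and of the largest market share are both at least $\frac1e(1-\frac1\alpha)-10^4n\rho/\tau$.*

The theorem is matched by markets in which miners take turns.

**Example 3.** Let $m$ be an integer with $3\le m\le M(\alpha)$, let $0<\delta<1$, and let all costs be $1$. Set $J=m$ with probability $1-\delta$ and $J=2$ otherwise. A uniformly random set of $J$ miners invest $J^{-1/\alpha}/\mathbb E[J^\beta]$ each, and the rest abstain. For large $n$, this is a coarse correlated equilibrium with $H=(1-\delta)/m+\delta/2$. If $m<M(\alpha)$, one may take $\delta=0$.

**Corollary 2.** *Let $N(\alpha)$ be the supremum of $1/H$ over all $n$, all costs and all coarse correlated equilibria. Then $N(\alpha)\le e\frac{\alpha}{\alpha-1}$ for all $\alpha>1$, and no smaller constant can replace $e$. For $1<\alpha\le1+1/\sqrt2$,*

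$$\lfloor M(\alpha)\rfloor\le N(\alpha)\le M(\alpha).$$

*Proof.* The upper bounds are Theorem 3. For $\alpha\le2$ we have $M(\alpha)\ge4$, so Example 3 applies with $m=\lfloor M(\alpha)\rfloor$ and $\delta\to0$. Finally, $\beta\lfloor M(\alpha)\rfloor\to e$ as $\alpha\to1$. ∎

**Remark 1.** Part 1 of Theorem 3 needs some restriction on $\alpha$. Take the two-miner equilibrium of Section 2.2, and let both miners invest the *same* draw from its distribution. Payoffs and marginals are unchanged, so this is a coarse correlated equilibrium with $1/H=2$. But $M(\alpha)<2$ for $\alpha\ge5$.

### 4.1 Proof of Theorem 3, Part 1

Both parts use the notation

$$k=2\alpha-1=\frac{1+\beta}{1-\beta},\quad a=\frac1k,\quad\theta=\frac{\beta}{1+\beta},\quad K=a^a(1-a)^{1-a},\quad T=\Big(\sum_jq_j^\alpha\Big)^{1/k}.$$

Since $T^{1+\beta}\le\sum_jq_j$, the mean of $T$ is finite. The exponent in $T$ is chosen so that $q_i=x_i^{1-\beta}T^{1+\beta}$, which gives

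$$x_iT=(x_i^2)^\theta\,q_i^{1-\theta}.\tag{4}$$

A miner who deviates to $r^{1+\beta}$, for $r>0$, earns a share of at least $r^k/(r^k+T^k)$.

Multiplying all investments by a constant and dividing all costs by that constant changes neither shares nor regrets. We may therefore rescale $T$ freely.

Say that a share $p$ is *available for* $D$ if some random investment $Q$, independent of $q$, has $\mathbb EQ\le D$ and $\mathbb Ex_i(Q,q_{-i})\ge p$ for every $i$. The following lemma replaces the first-order condition.

**Lemma 1.** *If $p>0$ is available for $D$ and $s_i\le p$, then*

$$\mathbb Eq_i\le\frac{s_i}{p}D+\frac{\varepsilon_i}{c_i}\qquad\text{and}\qquad c_iD\ge p-s_i-\varepsilon_i .$$

*Proof.* Consider investing $Q$ with probability $\lambda$ and abstaining otherwise. This is a mixture of constant investments, so

$$s_i-c_i\mathbb Eq_i+\varepsilon_i\ge\lambda(p-c_iD).$$

Take $\lambda=s_i/p$ for the first claim and $\lambda=1$ for the second. ∎

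To find available shares, we bound a deviator's reward by linear functions of $T$.

**Lemma 2.** *For all $t\ge0$, $r>0$ and $0<s\le a$,*

$$\frac{t^k}{r^k+t^k}\le\frac{Kt}{r}\qquad\text{and}\qquad\frac{s}{s+(1-s)t^k}\ge s-ks(1-s)(t-1).$$

*Proof.* Put $y=t^k/(r^k+t^k)$. For $t>0$ we have $yr/t=y^{1-a}(1-y)^a\le K$, which proves the first inequality.

The second says that $\varphi(t)=(s+(1-s)t^k)(1-k(1-s)(t-1))$ is at most $1$. We have $\varphi'=k(1-s)\psi$, where

$$\psi(t)=(1+k(1-s))t^{k-1}-(k+1)(1-s)t^k-s .$$

The function $\psi$ first rises and then falls. Also $\psi(0)<0$, $\psi(1)=0$ and $\psi'(1)=2ks-k-1<0$. So $\varphi$ falls, then rises until $t=1$, and then falls again. It remains to note that $\varphi(1)=1$ and $\varphi(0)=s+ks(1-s)\le1$. ∎

For the rest of this subsection, assume $\alpha\le1+1/\sqrt2$. Equivalently, $\beta\le\sqrt2-1\le a$. Put $h=1/M(\alpha)$, so that

$$h^\beta=\beta^\beta(1-\beta)^{1-\beta}\qquad\text{and}\qquad \beta/e\le h\le\beta/2 .$$

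Define the continuous function

$$C(s)=\begin{cases}s\,h^{-\beta},&0<s\le\beta,\\[2pt] \big(s/(1-s)\big)^{1-\beta},&\beta\le s\le a,\\[2pt] \big(K/(1-s)\big)^{1+\beta},&a\le s<1.\end{cases}$$

On each piece $C(s)\ge s$. For the last piece, this follows from $K\ge s^a(1-s)^{1-a}$.

**Corollary 3.** *If $\mathbb ET=1$, then every $s\in(0,1)$ is available for $C(s)$. Also, $3/4$ is available for $8$.*

*Proof.* For any $s\in(0,1)$, invest $r^{1+\beta}$ with $r=K/(1-s)$. By the first inequality of Lemma 2, this earns at least $1-K/r=s$. That covers $s\ge a$. It also covers the last claim, because $(4K)^{1+\beta}\le4^{3/2}$.

For $\beta\le s\le a$, take $r^k=s/(1-s)$ and use the second inequality. For $s<\beta$, use the investment for share $\beta$ with probability $s/\beta$. ∎

The next inequality lets us add up the constraints of miners of very different sizes.

**Proposition 1.** *If $0<s\le1/2$ and $V\ge s^2$, then*

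$$V^\theta C(s)^{1-\theta}\le\theta\,\frac Vh+(1-\theta)s .$$

*Proof.* For $s\le\beta$, the left side is $(V/h)^\theta s^{1-\theta}$, and the claim is the weighted AM–GM inequality.

Let $s>\beta$. The right side divided by $V^\theta$ increases in $V$ for $V\ge hs$, and $s^2\ge hs$. So it suffices to treat $V=s^2$. After division by $s$, the right side becomes $\ell(s)=\theta s/h+1-\theta$. The left side becomes

$$f_1(s)=(1-s)^{-a}\ \text{ if }s\le a,\qquad f_2(s)=\frac{Ks^{-a}}{1-s}\ \text{ if }s\ge a .$$

Both functions are log-convex on $(0,1)$, hence convex, so we only compare endpoints.

By AM–GM, $f_1(\beta)=(\beta/h)^\theta\le\ell(\beta)$. Since $h\le\beta/2$,

$$\ell(1/2)\ge\frac2{1+\beta}=1+a\ge2^a=f_1(1/2).$$

Therefore $f_1\le\ell$ on $[\beta,1/2]$, which finishes the proof if $a\ge1/2$.

Otherwise $0.4<a<0.5$, and $f_2(a)=f_1(a)\le\ell(a)$. By AM–GM, $K\le a^2+(1-a)^2\le0.52$. Hence

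$$f_2(1/2)\le1.04\cdot2^a\le1+a\le\ell(1/2).$$

The middle inequality holds at $a=0.4$ and $a=0.5$, and by convexity in between. ∎

*Proof of Theorem 3, part 1.* We may assume $H<h$ and $\varepsilon<1/8$, as the claim is otherwise immediate. The outcome is not almost surely zero, since each regret would then be $1$. Rescale so that $\mathbb ET=1$.

Every miner has $s_i\le\sqrt H<\sqrt{\beta/2}<1/2$. Lemma 1 with $p=3/4$ and $D=8$ gives $c_i\ge1/64$. If $s_i>0$, Lemma 1 with $p=s_i$ then gives $\mathbb Eq_i\le C(s_i)+64\varepsilon_i$. Therefore

$$\begin{aligned}\mathbb E[x_iT]&\le H_i^\theta\,\big(C(s_i)+64\varepsilon_i\big)^{1-\theta}\\&\le H_i^\theta\,C(s_i)^{1-\theta}+64(1-\theta)\varepsilon_i\\&\le\theta H_i/h+(1-\theta)(s_i+64\varepsilon_i).\end{aligned}$$

The first line is Hölder's inequality applied to (4). The second uses concavity and $H_i\le s_i\le C(s_i)$. The third is Proposition 1, which applies because $H_i\ge s_i^2$. The final bound is trivial when $s_i=0$.

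Now sum over $i$. Since $\sum_ix_iT=T$ and $\sum_is_i\le1$,

$$1\le\theta H/h+(1-\theta)(1+64\varepsilon).$$

Thus $H\ge h-64(h/\beta)\varepsilon\ge h-32\varepsilon$. ∎

### 4.2 Proof of Theorem 3, Part 2

Put $\eta=\beta/e$. Since $1/M(\alpha)\ge\eta$, part 1 lets us assume $\beta\ge0.4$. Two changes are needed in this range. The deviation may have to be spread over many investment levels, and one very large miner may need separate treatment. Appendix B proves the following lemma.

**Lemma 3.** *For $0.4\le\beta<1$, there is a random variable $R>0$ such that*

$$L(t):=\mathbb E\,\frac{t^k}{R^k+t^k}\le t\quad\text{for all }t\ge0,$$

*and $\kappa:=\mathbb ER^{1+\beta}$ satisfies $\kappa\le p(1-p)^{1+\beta}\eta^{-\beta}$ for both $p=1/3$ and $p=0.254(1+\beta)$.*

In particular, $\kappa\le e/4<1$.

*Proof of Theorem 3, part 2.* We may assume $H<\eta$ and $\varepsilon<10^{-4}$. Let miner 1 have the largest expected share.

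- If $s_1\le0.2535(1+\beta)$, set $p=0.254(1+\beta)$ and call every miner *small*.
- Otherwise, set $p=1/3$ and call every miner except miner 1 small.

In the second case, each $i\neq 1$ has

$$s_i^2<\beta/e-0.2535^2(1+\beta)^2\le1/e-0.507^2<0.333^2,$$

because the expression in $\beta$ is increasing on $[0,1]$. So in both cases, small miners satisfy $s_i\le p-3\cdot10^{-4}$.

*Choosing the scale.* A tiny investment wins the whole prize when $T=0$. Applying this to a small miner gives $\Pr(T=0)\le s_i+\varepsilon_i<p$. As $\lambda$ runs from $0$ to $\infty$, the quantity $\mathbb EL(\lambda T)$ moves continuously from $0$ to $\Pr(T>0)>1-p$. Rescale so that $\mathbb EL(T)=1-p$, and put

$$Z=\frac{L(T)}{1-p}.$$

Then $\mathbb EZ=1$ and $\sum_ix_iZ=Z$. Investing an independent copy of $R^{1+\beta}$ shows that $p$ is available for $\kappa$.

*Small miners.* Lemma 1 gives $c_i\ge c_i\kappa\ge2\cdot10^{-4}$, and hence

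$$\mathbb Eq_i\le(1-p)^{1+\beta}\eta^{-\beta}s_i+5000\,\varepsilon_i .$$

By $L(T)\le T$, equation (4) and AM–GM,

$$x_iZ\le\Big(\frac{x_i^2}{\eta}\Big)^\theta\Big(\frac{\eta^\beta q_i}{(1-p)^{1+\beta}}\Big)^{1-\theta}\le\theta\frac{x_i^2}{\eta}+(1-\theta)\frac{\eta^\beta q_i}{(1-p)^{1+\beta}} .$$

As $\eta^\beta/(1-p)^{1+\beta}\le0.492^{-2}<5$, we obtain

$$\mathbb E[x_iZ]\le\theta H_i/\eta+(1-\theta)(s_i+25000\,\varepsilon_i).\tag{5}$$

*The large miner.* Suppose that miner 1 is not small. Then $0\le Z\le3/2$ and $\mathbb EZ=1$, so $\operatorname{Var}Z\le1/2$. By Cauchy–Schwarz and AM–GM,

$$\mathbb E[x_1Z]\le s_1+\sqrt{(H_1-s_1^2)/2}\le s_1+\frac\theta\eta(H_1-s_1^2)+\frac{\eta}{8\theta}.$$

This implies (5) for $i=1$, provided that

$$s_1(s_1-\eta)\ge\frac{\eta^2}{8\theta^2}=\frac{(1+\beta)^2}{8e^2}.$$

That condition holds because $s_1>0.2535(1+\beta)$, $\eta\le(1+\beta)/(2e)$, and

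$$0.2535\Big(0.2535-\frac1{2e}\Big)>0.0176>\frac1{8e^2}.$$

*Summing.* Adding (5) over all miners gives $1\le\theta H/\eta+(1-\theta)(1+25000\varepsilon)$. Hence $H\ge\eta-25000\varepsilon/e\ge\eta-10^4\varepsilon$. ∎

## 5 Conclusions and Discussion

In this model, economies of scale concentrate mining whether or not the market settles down. It is enough that no miner could have done better with a constant investment. Turnover can raise the ceiling of [AW18] by at most a factor of $e$, so a designer who wants a large effective number of miners must keep $\alpha$ close to $1$.

Our bounds concern average concentration, and they do not rule out individual periods in which the market is fragmented. They also keep the prize and the costs fixed over time. The error term depends on total regret, so the finite-horizon guarantee weakens as the population grows.

Two questions remain open. For $\alpha>1+1/\sqrt2$, we know that $N(\alpha)\le e\frac{\alpha}{\alpha-1}<7$, but we have not determined its value. Also, Theorem 2 relies on independent randomization. We do not know the sharp relation between a miner's cost advantage and her own share under no-regret play.

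## Appendix A: Proofs of Examples 1–3

We use the standard entry threshold (see [CH05]). Put $h=1/M(\alpha)$, now for any $\alpha>1$. If rivals' investments satisfy $\sum_{j\neq i}q_j^\alpha=B^\alpha$ with $B>0$, then investing $z>0$ earns a share $y$ with

$$\frac yz=\frac{y^\beta(1-y)^{1-\beta}}{B}\le\frac{h^\beta}{B}.\tag{6}$$

Equality holds exactly when $y=\beta$.

**Example 1.** A selected miner's posterior on $J$ is the prior weighted by $J$. Investing $t^{1/\alpha}/\mathbb EJ$, for $t>0$, therefore gives her

$$\frac t{\mathbb EJ}\left(\mathbb E\frac1{1+(t-1)/J}-t^{-\beta}\right).$$

This vanishes at $t=1$. We show that it is never positive.

Let $y_0=1/(m+1)$, $y_1=1/m$, and $y=y_0+y_1-\beta\in[y_0,y_1]$. Then

$$\mathbb E\frac1{1+(t-1)/J}=\frac{1-y+yt}{(1-y_0+y_0t)(1-y_1+y_1t)} .$$

So we need $F_y(t)\le F_{y_0}(t)+F_{y_1}(t)$, where

$$F_y(t)=\ln(1-y+yt)-y\ln t=\int_1^t\frac{u-1}{u}\Big(\frac1y+\frac u{1-y}\Big)^{-1}du .$$

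Since $m\ge2$, we have $y\le2y_l$ and $1-y\le2(1-y_l)$ for $l=0,1$. The integral shows that $F_y\le2F_{y_l}$ for both $l$, and averaging proves the claim.

An unselected miner faces $m$ active rivals, while a selected one faces at most $m$. So the unselected miner cannot profit either. ∎

**Example 2.** Fix $y\in(\beta,1/2)$. Miners 2 and 3 invest $q_2=y^{1/\alpha}$ and $q_3=(1-y)^{1/\alpha}$. Miner 1 has cost $h^\beta$. She invests $(\beta/(1-\beta))^{1/\alpha}$ with probability $\delta$ and abstains otherwise. By (6), both choices are best responses, and the positive one gives share $\beta$. For $l=2,3$, define $c_l=G_l'(q_l)>0$, so that $q_l$ is a stationary point of miner $l$'s payoff.

Consider $\delta=0$. As a function of a miner's own share $x$, her marginal reward is proportional to $x^\beta(1-x)^{2-\beta}$. This rises until $x=\beta/2$ and then falls. Miners 2 and 3 each have a share $x>\beta$, and so a profit $\alpha x(x-\beta)>0$. Hence $q_l$ is the unique global maximizer, and the second derivative there is negative.

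As $\delta\to0$, payoffs converge uniformly on bounded intervals, and their second derivatives converge uniformly near $q_l$. Investments above $1/c_l$ lose money. So the stationary point $q_l$ remains a global maximizer for small $\delta>0$.

Finally, let $\delta\to0$ and then $y\to\beta$. We get $c_2\to\alpha\beta^\beta(1-\beta)=\beta^\beta$, and so $c_1/c_2\to(1-\beta)^{1-\beta}=\alpha^{-1/\alpha}$. ∎

**Example 3.** Put $B=1/\mathbb E[J^\beta]$. Our assumptions give $B>h^\beta$, and $\sum_jq_j^\alpha=B^\alpha$ always. Expected total spending is $B\,\mathbb E[J^\beta]=1$, so by symmetry every miner earns zero.

Consider a miner who deviates to a constant $z$. When she is not selected, her rivals' aggregate in the sense of (6) is $B$. When she is selected, which has probability at most $m/n$, it is $B(1-1/J)^{1/\alpha}\ge B/2$. By (6), her expected reward is at most $z(1+m/n)h^\beta/B$. For large $n$, this is at most her cost $z$. ∎

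## Appendix B: Proof of Lemma 3

For $0.4\le\beta\le0.65$, let $R=K$. Lemma 2 gives $L(t)\le t$, and

$$\ln\kappa=(1-\beta)\ln(1-\beta)+2\beta\ln(2\beta)-(1+\beta)\ln(1+\beta).$$

This is convex in $\beta$, with second derivative $\frac1{1-\beta}+\frac2\beta-\frac1{1+\beta}>0$.

For $0.65<\beta<1$, let $R$ be uniform on $(0,b)$, where

$$b=\int_0^\infty\frac{du}{1+u^k}=\frac{\pi a}{\sin\pi a}.$$

Then $L(t)\le\frac1b\int_0^\infty\frac{t^k}{r^k+t^k}\,dr=t$, and

$$\ln\kappa=(1+\beta)\,g\Big(\frac{1-\beta}{1+\beta}\Big)-\ln(2+\beta),\qquad g(a)=\ln\frac{\pi a}{\sin\pi a}=-\sum_{j\ge1}\ln\Big(1-\frac{a^2}{j^2}\Big).$$

The function $g$ is convex, and so is its perspective $(u,v)\mapsto v\,g(u/v)$. Thus $\ln\kappa$ is again convex in $\beta$. It extends continuously to $[0.65,1]$.

We must show that

$$\Phi(\beta)=\ln\kappa+(\beta\ln\beta-\beta)-\ln p-(1+\beta)\ln(1-p)\le0 .$$

For either choice of $p$, the function $\Phi$ is convex on each of the two intervals. Indeed, $\beta\ln\beta-\beta$ and $-\ln p$ are convex, and $-(1+\beta)\ln(1-p)$ is a power series in $1+\beta$ with nonnegative coefficients. It therefore suffices to evaluate $\Phi$ at the endpoints. To four decimal places:

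| $R$ | $\beta$ | $\ln\kappa$ | $\Phi$ for $p=1/3$ | $\Phi$ for $p=0.254(1+\beta)$ |
|---|---|---|---|---|
| constant | $0.4$ | $-0.9561$ | $-0.0563$ | $-0.0734$ |
| constant | $0.65$ | $-0.8526$ | $-0.0150$ | $-0.0168$ |
| uniform | $0.65$ | $-0.8506$ | $-0.0130$ | $-0.0147$ |
| uniform | $1$ | $-1.0986$ | $-0.1891$ | $-0.0028$ |

All eight values of $\Phi$ are negative. ∎
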